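# Limits to estimation of the essential supremum of a regression function from dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

One coordinate of a stationary $\mathbb R^{d+1}$-valued time series is regressed on a fixed nonempty, possibly infinite, set of current or lagged coordinates. The regression function is essentially bounded, and its essential supremum is to be estimated from one trajectory. For finitely many regressors we show that no estimate is consistent for all bounded $\beta$-mixing processes, although every prescribed rate of $\alpha$-mixing permits strong consistency under an $L\log L$ condition on the response. We then determine all sets of regressors for which no rate has to be prescribed. For ergodic processes with bounded or $L\log L$ response, a consistent estimate exists if and only if every finite set of regressors, together with the response, has a time shift inside the set of regressors. The same criterion holds for mixing processes with $L\log L$ response. For mixing processes with bounded response the criterion is strictly weaker: every finite set of regressors must have a nonzero time shift inside the set of regressors.

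*AMS classification:* Primary 62G08; secondary 62M10, 60G10.

*Key words and phrases:* Essential supremum, ergodic process, mixing, lower bound, universal consistency.

## 1 Introduction

Let $d\ge0$ and let $\mathbf Z_t=(Z_{(t,0)},\dots,Z_{(t,d)})$, $t\in\mathbb Z$, be a stationary process with values in $\mathbb R^{d+1}$. Call the pairs $u=(s,i)\in\mathbb Z\times\{0,\dots,d\}$ sites, write $u+t=(s+t,i)$, and put $o=(0,0)$. Fix a nonempty set $I$ of sites with $o\notin I$, and define response and design by
$$Y_t=Z_{o+t},\qquad X_t=(Z_{u+t})_{u\in I}.$$
We always assume that $\mathbf E|Y_0|<\infty$ and that $m(x)=\mathbf E\{Y_0|X_0=x\}$ is essentially bounded with respect to the law $\mu$ of $X_0$. From the data $\mathcal D_n=(\mathbf Z_1,\dots,\mathbf Z_n)$ we seek estimates $\hat M_n=\hat M_n(\mathcal D_n)$ with
$$\hat M_n\to M:=\operatorname{ess\,sup}_\mu m\qquad a.s.\tag{1}$$
Ordinary regression on a $d$-dimensional covariate is the case $I=\{0\}\times\{1,\dots,d\}$. Other choices of $I$ give autoregressions and distributed lag models of finite or infinite order.

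For ordinary regression with independent data, Kohler, Krzyżak and Walk (2010) obtain (1) under the single further condition
$$\mathbf E\{|Y_0|\log_+|Y_0|\}<\infty.\tag{2}$$
According to their Remark 4, independence can be replaced by $\alpha$-mixing with $\alpha(n)=O(n^{-\gamma})$ for some $\gamma>1$. We ask how far this assumption can be relaxed when arbitrary estimates are allowed.

Several limits to inference from ergodic data are known. Nobel (1999) proved that no regression estimate is consistent for all bounded bivariate ergodic processes, whereas Yakowitz et al. (1999) obtained consistency under a Lipschitz condition. Yao (2026b) showed that independence of two jointly ergodic binary processes cannot be tested consistently. For finite alphabets, D. Ryabko (2012) characterized the hypotheses that admit consistent tests of prescribed level in terms of ergodic decompositions. These results do not decide whether the single number $M$ can be estimated, nor what happens for mixing data whose rate is unknown.

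We show that the answer is governed by two combinatorial conditions on $I$:

**(R)** For every finite $F\subseteq I$ there is an integer $h\ne0$ with $F+h\subseteq I$.

**(E)** For every finite $F\subseteq I$ there is an integer $h$ with $(F\cup\{o\})+h\subseteq I$.

Condition (R) is a recurrence property. Condition (E) is the analogue for sites of finite embeddability of $I\cup\{o\}$ in $I$ (cf. Blass and Di Nasso (2015)). It implies (R), because $o\notin I$. The table says for which $I$ one estimate can be consistent on the whole of the indicated class.

| Class of processes | $Y_0$ bounded | $Y_0$ satisfies (2) |
|---|---|---|
| $\alpha(n)=O(\bar\alpha_n)$ for a given positive sequence $\bar\alpha_n\to0$ | every $I$ | every $I$ |
| all $\alpha$-mixing, or all $\beta$-mixing | iff (R) | iff (E) |
| all ergodic | iff (E) | iff (E) |

In the positive cases the convergence is almost sure, and in the negative cases even convergence in probability is impossible. A finite set $I$ violates (R). Hence in ordinary regression the polynomial rate can be replaced by any given rate, with a different estimate, but it cannot be omitted.

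Our lower bounds use the diagonal method of Bailey (1976), B. Ryabko (1988) and Adams and Nobel (1998). Rare labels and slowly switching hidden chains appear in Yao (2026a, 2026b), and the use of rare large values goes back to Bahadur and Savage (1956). The additional difficulty here is that infinitely many regressors could reveal the hidden chains and so change $m$. We prevent this by additive secret sharing (cf. Shamir (1979)), and this is where the failure of (R) or (E) is used. A different question about sets of lags, exact prediction of zero entropy processes, is studied by Chandgotia and Weiss (2019).

### 1.1 Notation

We write $z_+=\max\{z,0\}$ and $\log_+z=\log\max\{z,1\}$. For a finite set $F$ of sites, $w(F)$ is the smallest positive integer with $|s|\le w(F)$ for all $(s,i)\in F$. The strong mixing and absolute regularity coefficients between $\sigma(\mathbf Z_t:t\le0)$ and $\sigma(\mathbf Z_t:t\ge n)$ are denoted by $\alpha(n)$ and $\beta(n)$. The process is $\alpha$-mixing or $\beta$-mixing if the respective coefficient tends to zero. Recall that $\beta$-mixing implies $\alpha$-mixing, which implies ergodicity. Estimates are measurable functions of the data and may depend on $I$.

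### 1.2 Outline

Section 2 introduces the estimates for the positive entries of the table. Section 3 states the lower bounds and the matching consistency results. Section 4 contains the proofs.

## 2 Definition of the estimates

The conditions (R) and (E) enter through the following lemma.

**Lemma 1.** *Let $F\subseteq I$ be finite and let $g\in\mathbb N$.*

**a)** *Under (R) there are integers $t_1,t_2,\dots$ such that $|t_a-t_{a'}|\ge g$ and $F+t_a\subseteq I+t_{a'}$ whenever $a<a'$.*

**b)** *Under (E) there are integers $t_1,t_2,\dots$ such that $(F\cup\{o\})+t_a\subseteq I+t_{a'}$ whenever $a<a'$.*

Let $A_1=\mathbb R^I,A_2,\dots$ enumerate the algebra generated by the sets $\{x:x_u\le q\}$ with $u\in I$ and $q\in\mathbb Q$. Choose a finite set $F_k\subseteq I$ such that $A_1,\dots,A_k$ depend only on the coordinates in $F_k$, and put $w_k=w(F_k)$.

Below we define statistics $\tilde M_k$, each of which is a function of $\mathcal D_{\nu_k}$ for deterministic $\nu_1<\nu_2<\cdots$. The corresponding estimate is $\hat M_n=\tilde M_k$ for $\nu_k\le n<\nu_{k+1}$, and $\hat M_n=0$ for $n<\nu_1$.

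**The first estimate.** Let $T_k$ be an interval of integers which starts at $w_k+1$ and has length $|T_k|\ge w_k+k$. Set
$$\tilde M_k=\max\left\{\frac{\sum_{t\in T_k}Y_t1_{A_j}(X_t)}{\sum_{t\in T_k}1_{A_j}(X_t)}\ :\ j\le k,\ \sum_{t\in T_k}1_{A_j}(X_t)\ge\frac{|T_k|}{k}\right\}.\tag{3}$$
The idea of maximizing only over sets of sufficient empirical mass is that of Kohler, Krzyżak and Walk (2010). Put $b_k=\lceil e^{k^4}\rceil$. If a positive sequence $\bar\alpha_n\to0$ is given, we take $T_k$ so long that
$$\frac{b_k^2}{|T_k|}\Big(w_k+\sum_{s=1}^{|T_k|}\bar\alpha_s\Big)\le k^{-8}.\tag{4}$$
If (E) holds, we may instead apply Lemma 1 b) to $F_k$ and require
$$|T_k|\ge k^4\max\{|t_a|:a\le b_k^3\}.\tag{5}$$

**The second estimate.** Assume (R). For $j,N,g,c\in\mathbb N$ take $t_1,\dots,t_N$ from Lemma 1 a), applied to $F_j$ and $g$. Let $\tau(t)$ be the smallest $a<N$ with $X_{t+t_a}\in A_j$, and let $\tau(t)=N$ if there is none. Define the stationary process
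$$V_t=\min\{Y_{t+t_{\tau(t)}},c\}.\tag{6}$$
Enumerate these countably many processes as $V^{(1)},V^{(2)},\dots$. Choose $v_k\in\mathbb N$ such that, for all $i\le k$, the variable $V^{(i)}_t$ is at most $v_k$ and is a function of $\mathbf Z_{t-v_k},\dots,\mathbf Z_{t+v_k}$. Let $T_k'$ be an interval of integers which starts at $v_k+k$ and satisfies $\ell_k:=\sum_{t\in T_k'}1/t\ge k^3v_k$. Set
$$\tilde M_k=\max_{i\le k}\ \frac1{\ell_k}\sum_{t\in T'_k}\frac{V^{(i)}_t}{t}.\tag{7}$$

**Remark 1.** Waiting for the first visit to $A_j$ in (6) approximates a conditional mean on a possibly rare set by an unconditional mean. Both estimates serve only to prove existence, and we make no claim about their practical performance.

## 3 Main results

The lower bounds apply to every estimate that is consistent for bounded, geometrically mixing data.

**Theorem 1.** *Let $\hat M_n$ be estimates with $\hat M_n\to M$ in probability for every bounded stationary process whose coefficients $\beta(n)$ decrease geometrically. In each of the cases below there is a stationary process with the stated properties for which $m$ is essentially bounded and*
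$$M=0,\qquad \limsup_{n\to\infty}\hat M_n\ge1\ \ a.s.,\qquad \limsup_{n\to\infty}\mathbf P\{\hat M_n>1/2\}\ge1/2.\tag{8}$$

**a)** *If (R) fails, the process can be chosen $\beta$-mixing, with all coordinates in $[-2,2]$.*

**b)** *If (E) fails and $\psi:\mathbb R_+\to\mathbb R_+$ is any nondecreasing function, the process can be chosen $\beta$-mixing, with $Y_0\le2$ and $\mathbf E\psi(|Y_0|)<\infty$.*

**c)** *If (E) fails, the process can be chosen ergodic, with all coordinates in $[-2,2]$.*

The next theorem shows that the conditions on $I$ in Theorem 1 are exact.

**Theorem 2.** *Let the process be stationary, with $\mathbf E|Y_0|<\infty$ and $m$ essentially bounded. Then (1) holds in each of the following cases.*

**a)** *$I$ is arbitrary, $\alpha(n)=O(\bar\alpha_n)$, (2) holds, and the estimate is given by (3) and (4).*

**b)** *$I$ satisfies (E), the process is ergodic, (2) holds, and the estimate is given by (3) and (5).*

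**c)** *$I$ satisfies (R), the process is $\alpha$-mixing, $Y_0$ is bounded from below, and the estimate is given by (7).*

Every class in the last two rows of the table contains the bounded, geometrically $\beta$-mixing processes. The two theorems therefore give all entries of the table.

**Remark 2.** Consider autoregression ($d=0$) on a set of positive lags.

- Condition (E) holds for all lags, for all lags from some point on, and for the multiples of 12. It also holds for the lags whose decimal digits are all 0 or 1, a set of density zero.
- Condition (R) holds and (E) fails for the odd lags, and for the lags not divisible by 100.
- Condition (R) fails for finite sets, for the squares (consider the lags $1,4$) and for the primes (consider $2,3$).

Regression on the present and entire past of an exogenous covariate also satisfies (R) but not (E).

**Remark 3.** Estimability is not monotone in $I$. For the lags $12,24,36,\dots$, ergodicity and (2) suffice. If lag 1 is added, (R) fails because of the pair $1,12$, and no estimate works even for all bounded $\beta$-mixing processes. If all remaining lags are added as well, ergodicity and (2) suffice again.

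**Remark 4.** Smoothness of $m$ alone does not remove the obstruction. In ordinary regression, the proof of Theorem 1 a) applies with $X_t=(L_t,0,\dots,0)$ and $Y_t=y(R_t)$ in place of (11), since (12) is then trivial. The design, which is now unbounded, takes integer values, and $|Y_t|\le1$. So no estimate is consistent for all $\beta$-mixing processes with $Y_t\in\{-1,0,1\}$ and a regression function with Lipschitz constant 2.

## 4 Proofs

We use two standard facts on mixing. First, if $U$ and $U'$ are bounded and measurable with respect to $\sigma(\mathbf Z_t:t\le s)$ and $\sigma(\mathbf Z_t:t\ge s+n)$, respectively, then
$$|\mathrm{Cov}(U,U')|\le4\alpha(n)\|U\|_\infty\|U'\|_\infty\tag{9}$$
(Ibragimov (1962)). Second, the coefficient $\beta(n)$ of a countable family of independent processes is at most the sum of their coefficients (see Bradley (2005), Section 5).

**Proof of Lemma 1.** **a)** For every finite $F'\subseteq I$ the set $D=\{h:F'+h\subseteq I\}$ is infinite. Otherwise (R), applied to $\bigcup_{h\in D}(F'+h)$, would give $h'\ne0$ with $D+h'\subseteq D$. This is impossible for a finite set containing 0.

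Put $t_1=0$. Given $t_1,\dots,t_r$, the set $F'=\bigcup_{a\le r}(F+t_a-t_r)$ is a finite subset of $I$. Choose $h$ with $F'+h\subseteq I$ and with $|h|$ so large that $t_{r+1}:=t_r-h$ has distance at least $g$ from $t_1,\dots,t_r$. Then $F+t_a\subseteq I+t_{r+1}$ for all $a\le r$.

**b)** Repeat the induction with $F\cup\{o\}$ in place of $F$ and without the distance requirement. Now $F'\subseteq I\cup\{o\}$, and (E) provides $h$. □

**Proof of Theorem 1.** In case a) choose a finite $F\subseteq I$ with $F+t\not\subseteq I$ for all $t\neq0$. In cases b) and c) choose it with $(F\cup\{o\})+t\not\subseteq I$ for all $t$. Enlarging $F$ preserves these properties, so we may write $F=\{u_1,\dots,u_f\}$ with $f\ge1$. Let $w=w(F)$.

In case b) we may assume $\psi(z)\ge1+z^2$, and in the other cases we put $\psi(z)=1+z^2$. For $k\in\mathbb N$ define
$$(\lambda_k,c_k)=\begin{cases}(2^k,1)&\text{in case a)},\\(1,2^k)&\text{in case b)},\\(1,1)&\text{in case c)},\end{cases}\qquad\epsilon_k=\frac1{1+\lambda_kc_k}.\tag{10}$$

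*Step 1: the processes.* The numbers $p_k,r_k\in(0,1)$ will be fixed in Step 4, subject to
$$(1+\lambda_k)p_k\psi(c_k+1)\le2^{-k-1}.$$
Take the following mutually independent objects:

- I.i.d. integer-valued variables $R_t$ with $\mathbf P\{R_t=k\}=p_k$ and $\mathbf P\{R_t=-k\}=\lambda_kp_k$ for $k\in\mathbb N$. The remaining mass, at least $1/2$, is placed at 0.
- For each $k$, a stationary Markov chain $(H_{k,t})_{t\in\mathbb Z}$ on $\{-1,1\}$ with $\mathbf P\{H_{k,t}=-1\}=\epsilon_k$. At each step it is redrawn from this law with probability $r_k$, and otherwise keeps its value.
- I.i.d. uniform variables $S_{t,2},\dots,S_{t,f}$ on $[0,1)$, for $t\in\mathbb Z$.
- I.i.d. symmetric signs $\sigma_u$, one for each site $u$.

Put $y(0)=0$, $y(k)=1$ and $y(-k)=-c_k$ for $k\in\mathbb N$. Define the label $L_t=k$ if $R_t=kH_{k,t}$ for some $k\in\mathbb N$, and $L_t=0$ otherwise. Let
$$S_{t,1}=\big(2^{-L_t}-S_{t,2}-\dots-S_{t,f}\big)\bmod1.$$
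We call $S_{t,1},\dots,S_{t,f}$ the shares of $L_t$. Together they determine $L_t$. Conditionally on the processes $R$ and $H=(H_{k,t})_{k,t}$, any proper subfamily of them consists of independent uniform variables.

We store $S_{t,i}$ at the site $u_i+t$. To this end, let $\mathbf s_u\in[0,1)^f$ have $i$-th entry $S_{t,i}$ if $u=u_i+t$ for some $t$, and 0 otherwise. Fix a Borel isomorphism $\kappa:[0,1)^f\to[1/8,1/4]$ and set
$$Z_u=\begin{cases}\sigma_u\kappa(\mathbf s_u)+y(R_t)&\text{if }u=o+t,\\ \sigma_u\kappa(\mathbf s_u)&\text{if }u\notin o+\mathbb Z.\end{cases}\tag{11}$$
Since $y$ is integer-valued, $Z_u$ determines $\sigma_u$, $\mathbf s_u$ and, in the first case, $y(R_t)$. The process $Z$ is stationary. It satisfies the bounds and the moment condition stated in the theorem.

The auxiliary process $Z^{(k)}$ is built in the same way from the same objects, after replacing $R_t$ by $R_t1_{\{|R_t|\le k\}}$ and $H_{k,t}$ by the constant 1. It is stationary and bounded. Its law depends only on $p_1,\dots,p_k$ and $r_1,\dots,r_{k-1}$.

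*Step 2: the regression functions.* We claim that
$$\mathbf E\{Y_0|X_0\}=\mathbf E\{y(R_0)|L_0\}.\tag{12}$$
The claim and its proof apply both to $Z$ and, with the modified $R$ and $H$, to every $Z^{(k)}$.

Let $\Gamma_t$ consist of the shares $S_{t,i}$ with $u_i+t\in I$, together with $y(R_t)$ if $o+t\in I$. Then $X_0$ generates the same $\sigma$-field as $(\Gamma_t)_{t\in\mathbb Z}$ and $(\sigma_u)_{u\in I}$. Given $H$, the pairs $(R_t,\Gamma_t)$, $t\in\mathbb Z$, are independent. For $t\ne0$ the conditional law of $\Gamma_t$ given $H$ does not depend on $H$, for the following reasons.

- If $F+t\not\subseteq I$, at least one share is missing from $\Gamma_t$. The others are independent, uniform and independent of $(R_t,H)$, and $R_t$ is independent of $H$.
- If $F+t\subseteq I$, we are in case b) or c), and $o+t\notin I$ by the choice of $F$. So $\Gamma_t$ consists of the shares only, and its conditional law is determined by that of $L_t$. Since $\lambda_l=1$ for all $l$, the law of $R_t$ is symmetric. Hence $\mathbf P\{L_t=l|H\}=\mathbf P\{R_t=l\}$ for all $l\in\mathbb N$.

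It follows that $(\Gamma_t)_{t\ne0}$ is independent of $(H,R_0,\Gamma_0)$. The signs are independent of everything else, and $\sigma_o$ does not enter $X_0$. Therefore $\mathbf E\{Y_0|X_0\}=\mathbf E\{y(R_0)|\Gamma_0\}$. Finally, $\Gamma_0$ carries the same information as $(L_0,S_{0,2},\dots,S_{0,f})$, and $(S_{0,2},\dots,S_{0,f})$ is independent of $(R_0,L_0)$. This proves (12).

For $Z^{(k)}$, the event $\{L_0=k\}$ has probability $p_k>0$ and implies $y(R_0)=1$. Since $y\le1$, the process $Z^{(k)}$ has $M=1$.

For $Z$, (10) gives
$$\mathbf E\{y(R_0)1_{\{L_0=k\}}\}=p_k(1-\epsilon_k-\epsilon_k\lambda_kc_k)=0\qquad(k\in\mathbb N).$$
Consequently
$$\mathbf E\{y(R_0)1_{\{L_0=0\}}\}=\mathbf Ey(R_0)=\sum_kp_k(1-\lambda_kc_k)\in(-\infty,0].$$
As $1/2\le\mathbf P\{L_0=0\}<1$, the regression function of $Z$ is essentially bounded and has $M=0$.

*Step 3: mixing.* The vector $\mathbf Z_t$ is a fixed function of the objects of Step 1 at the times $t-w,\dots,t+w$. The $k$-th chain has $\beta$-coefficients $2\epsilon_k(1-\epsilon_k)(1-r_k)^n$. Thus $Z$ satisfies
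$$\beta(n+2w)\le\sum_k2\epsilon_k(1-r_k)^n.$$
In cases a) and b) we have $\sum_k\epsilon_k<\infty$, so $Z$ is $\beta$-mixing by dominated convergence. Each $Z^{(k)}$ involves only finitely many chains, so in all three cases its coefficients decrease geometrically.

In case c), let $\vartheta$ be the time shift of the objects of Step 1. We have $\mathbf P(A\cap\vartheta^{-n}B)\to\mathbf P(A)\mathbf P(B)$ for events that depend on finitely many chains and times, and by approximation for all events. Hence $Z$ is ergodic.

*Step 4: the parameters.* Put $n_0=0$. Given the parameters with index below $k$, choose $p_k>0$ with
$$(1+\lambda_k)\,p_k\,\psi(c_k+1)\,(n_{k-1}+2w)\le2^{-k-1}.\tag{13}$$
This fixes the law of $Z^{(k)}$. Write $\hat M^{(k)}_n$ for the estimate computed from $Z^{(k)}$. By Steps 2 and 3 and the hypothesis of the theorem, there is $n_k>n_{k-1}$ with
$$\mathbf P\{\hat M^{(k)}_{n_k}\le1-1/k\}\le2^{-k}.\tag{14}$$
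Finally put $r_k=2^{-k}/(n_k+2w)$.

Let $J_k=\{1-w,\dots,n_k+w\}$. By (13), the probability that $|R_t|>k$ for some $t\in J_k$ is at most
$$\sum_{l>k}(n_k+2w)(1+\lambda_l)p_l\le2^{-k}.$$
The probability that $H_{k,t}$ is not constant on $J_k$ is also at most $2^{-k}$. If neither event occurs and $H_{k,0}=1$, then $Z$ and $Z^{(k)}$ agree at the times $1,\dots,n_k$. Together with (14) this gives
$$\mathbf P\{H_{k,0}=1,\ \hat M_{n_k}\le1-1/k\}\le3\cdot2^{-k}.$$
The events $\{H_{k,0}=1\}$ are independent and have probability at least $1/2$. The last assertion of (8) follows at once, and the second follows from the two Borel–Cantelli lemmas. □

**Proof of Theorem 2.** Constants $C$ may depend on the law of the process and on the sequence $(\bar\alpha_n)$, but not on $i$, $j$ or $k$. We first note that
$$M=\sup\big\{\mathbf E\{Y_0|X_0\in A_j\}:\mu(A_j)>0\big\}.\tag{15}$$
Each of these conditional means is at most $M$. Conversely, for $s<M$ we have $\int_{\{m>s\}}(m-s)\,d\mu>0$. Approximating $\{m>s\}$ in $\mu$-measure by sets of the algebra, we find $j$ with $\int_{A_j}(m-s)\,d\mu>0$.

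**a) and b)** Fix $j$ with $\mu(A_j)>0$. Since $|T_k|\ge w_k+k$, the ergodic theorem applies to averages over $T_k$. So, almost surely, $j$ is admissible in (3) for all large $k$, and its ratio tends to $\mathbf E\{Y_0|X_0\in A_j\}$. By (15), $\liminf_k\tilde M_k\ge M$ a.s.

For the opposite inequality put
$$\zeta_{j,t}=1_{A_j}(X_t)(Y_t-M),\qquad\bar\zeta_{j,k}=\frac1{|T_k|}\sum_{t\in T_k}\zeta_{j,t}.$$
By (3), $(\tilde M_k-M)_+\le k\sum_{j\le k}(\bar\zeta_{j,k})_+$. It therefore suffices to show
$$\mathbf E(\bar\zeta_{j,k})_+\le Ck^{-4}\qquad(j\le k),\tag{16}$$
because then $\sum_k(\tilde M_k-M)_+$ has finite expectation.

Fix $j\le k$, and write $\zeta_t=\zeta_{j,t}$, $b=b_k$ and $W=|Y_0|+|M|$. Then $\mathbf E\{\zeta_t|X_t\}\le0$ and $|\zeta_0|\le W$. Moreover, (2) implies
$$\mathbf E\{W1_{\{W>b\}}\}\le C/\log b\le Ck^{-4}.\tag{17}$$

In case a) let $\zeta_t'=\zeta_t1_{\{|\zeta_t|\le b\}}$, which is a function of $\mathbf Z_{t-w_k},\dots,\mathbf Z_{t+w_k}$. By (9) and (4),
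$$\mathrm{Var}\Big(\frac1{|T_k|}\sum_{t\in T_k}\zeta'_t\Big)\le\frac{b^2}{|T_k|}\Big(4w_k+1+8\sum_{s=1}^{|T_k|}\alpha(s)\Big)\le Ck^{-8}.$$
Since $\mathbf E\zeta_0\le0$, we obtain
$$\mathbf E(\bar\zeta_{j,k})_+\le\mathbf E|\bar\zeta_{j,k}-\mathbf E\zeta_0|\le Ck^{-4}+2\mathbf E\{W1_{\{W>b\}}\}.$$
Now (17) gives (16).

In case b) let $N=b^3$, let $t_1,\dots,t_N$ be the times in (5), and put $G_a=\zeta_{t_1}+\dots+\zeta_{t_a}$ and $G_0=0$. By Lemma 1 b), $G_{a-1}$ is a function of $X_{t_a}$. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(s)=\min\{s_+/b^2,1\}$. For all real $s$ and $z$,
$$s_+\le\Phi(s)+\frac{b^2}2,\qquad\Phi(s+z)\le\Phi(s)+\Phi'(s)z+|z|\min\Big\{\frac{|z|}{b^2},1\Big\}.$$
Conditioning on $X_{t_a}$ shows $\mathbf E\{\Phi'(G_{a-1})\zeta_{t_a}\}\le0$. Hence
$$\mathbf E\Phi(G_a)\le\mathbf E\Phi(G_{a-1})+\frac{\mathbf EW}b+\mathbf E\{W1_{\{W>b\}}\}.$$
Summing over $a$ and using (17), we get
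$$\mathbf E\Big(\frac1N\sum_{a=1}^N\zeta_{t_a}\Big)_+\le\frac1{2b}+\frac{\mathbf EW}b+\mathbf E\{W1_{\{W>b\}}\}\le Ck^{-4}.\tag{18}$$
The intervals $T_k$ and $T_k+t_a$ differ in at most $2|t_a|$ points. By (5), therefore,
$$\mathbf E\Big|\bar\zeta_{j,k}-\frac1{|T_k|}\sum_{t\in T_k}\frac1N\sum_{a=1}^N\zeta_{t+t_a}\Big|\le2k^{-4}\,\mathbf EW.$$
Together with (18), stationarity and the convexity of $s\mapsto s_+$, this proves (16).

**c)** Choose $B\ge0$ with $Y_0\ge-B$ a.s.

*Step 1.* We show that
$$\sup_i\mathbf EV^{(i)}_0=M.\tag{19}$$
Consider (6) with parameters $j,N,g,c$. The event $\{\tau(0)=a\}$ is determined by $1_{A_j}(X_{t_1}),\dots,1_{A_j}(X_{t_a})$. By Lemma 1 a), it thus belongs to $\sigma(X_{t_a})$. Hence
$$\mathbf EV_0\le\sum_{a=1}^N\mathbf E\{1_{\{\tau(0)=a\}}m(X_{t_a})\}\le M.$$

Now let $\mu(A_j)>0$, and put $q=1-\mu(A_j)$ and $Y^c_t=\min\{Y_t,c\}$. Each term $1_{\{\tau(0)=a\}}Y^c_{t_a}$ is a product of $a$ bounded factors, one for each of $t_1,\dots,t_a$. Each factor depends only on the times within distance $w_j$ of its own point. Ordering the factors in time and applying (9) repeatedly, we obtain, as $g\to\infty$ with $j,N,c$ fixed,
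$$\mathbf EV_0\to\sum_{a=1}^{N-1}q^{a-1}\mathbf E\{Y^c_01_{A_j}(X_0)\}+q^{N-1}\mathbf EY^c_0.$$
As first $N\to\infty$ and then $c\to\infty$, the right side tends to $\mathbf E\{Y_0|X_0\in A_j\}$. So (15) implies (19).

*Step 2.* For $i\le k$ define the forward and backward averages
$$\Lambda^\pm_{k,i}=\frac1{\ell_k}\sum_{t\in T_k'}\frac{V^{(i)}_{\pm t}}t,$$
so that $\tilde M_k=\max_{i\le k}\Lambda^+_{k,i}$. Fix $i$ and let $D_t=\sum_{s=1}^t(V^{(i)}_s-\mathbf EV^{(i)}_0)$. Summation by parts and the ergodic theorem give
$$|\Lambda^+_{k,i}-\mathbf EV^{(i)}_0|\le\frac{2+\ell_k}{\ell_k}\sup_{t\ge k}\frac{|D_t|}t\to0\qquad a.s.$$
By (19), $\liminf_k\tilde M_k\ge M$ a.s.

*Step 3.* We compare the two averages by the $L_2$ bound for the ergodic Hilbert transform (cf. Cotlar (1955)). The sums $\sum_{t=1}^n\sin(t\theta)/t$ are bounded uniformly in $n$ and $\theta$. The spectral measure $\rho_i$ of the centered process $V^{(i)}$ has total mass at most $(B+v_k)^2$ for $i\le k$. Hence
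$$\mathbf E(\Lambda^+_{k,i}-\Lambda^-_{k,i})^2=\frac4{\ell_k^2}\int\Big(\sum_{t\in T_k'}\frac{\sin t\theta}t\Big)^2\rho_i(d\theta)\le Ck^{-6}.$$
It follows that
$$\delta_K:=\sum_{k\ge K}\sum_{i\le k}\mathbf E|\Lambda^+_{k,i}-\Lambda^-_{k,i}|\to0\qquad(K\to\infty).\tag{20}$$

*Step 4.* Fix $\varepsilon>0$ and $K\in\mathbb N$. For $z\in[0,1)$ consider the integer-valued sequences
$$Q^\pm=\big(\lfloor\Lambda^\pm_{k,i}/\varepsilon+z\rfloor\big)_{k\ge K,\ i\le k}.$$
For real $x$ and $x'$, the set of $z\in[0,1)$ with $\lfloor x+z\rfloor\ne\lfloor x'+z\rfloor$ has Lebesgue measure at most $|x-x'|$. By Fubini's theorem we can therefore fix $z$ with $\mathbf P\{Q^+\ne Q^-\}\le\delta_K/\varepsilon$.

The sequence $Q^+$ depends only on times $t\ge K$, and $Q^-$ only on times $t\le-K$. So for every measurable set $\mathcal A$ of sequences, with $p=\mathbf P\{Q^+\in\mathcal A\}$,
$$\begin{aligned}p(1-p)&\le p\,\mathbf P\{Q^-\notin\mathcal A\}+\delta_K/\varepsilon\\&\le\mathbf P\{Q^+\in\mathcal A,\,Q^-\notin\mathcal A\}+\alpha(2K)+\delta_K/\varepsilon\\&\le\alpha(2K)+2\delta_K/\varepsilon.\end{aligned}$$
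Thus
$$\min\{p,1-p\}\le\eta_K:=2\alpha(2K)+4\delta_K/\varepsilon,\tag{21}$$
and $\eta_K\to0$ by (20) and $\alpha$-mixing.

Take $K$ so large that $\eta_K<1/3$. The vector of the first $r$ coordinates of $Q^+$ has a discrete law. If all its atoms had mass at most $\eta_K$, some union of atoms would have mass in $(\eta_K,2\eta_K]$, contrary to (21). So one atom has mass above $\eta_K$, and by (21) this mass is at least $1-\eta_K$. The corresponding events for $r=1,2,\dots$ have probability above $1/2$, so they intersect pairwise and are therefore nested. Their intersection $\Omega_K$ has probability at least $1-\eta_K$, and $Q^+$ is constant on it.

Let $\omega\in\Omega_K$, $k\ge K$ and $i\le k$. Then $\Lambda^+_{k,i}\ge\Lambda^+_{k,i}(\omega)-\varepsilon$ on $\Omega_K$, and $\Lambda^+_{k,i}\ge-B$ almost surely. With (19) we conclude
$$M+B\ge\mathbf E\{\Lambda^+_{k,i}+B\}\ge\mathbf P(\Omega_K)\big(\Lambda^+_{k,i}(\omega)-\varepsilon+B\big).$$
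Since $M+B\ge0$, it follows that with probability at least $1-\eta_K$,
$$\sup_{k\ge K}\tilde M_k\le\frac{M+B}{1-\eta_K}-B+\varepsilon.$$
Letting $K\to\infty$ and then $\varepsilon\to0$ gives $\limsup_k\tilde M_k\le M$ a.s. Together with Step 2 this proves (1). □
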